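\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\lead}[1]{\smallskip\noindent\textbf{#1}}

\title{Analyzing Single-Loop Compositional Optimization\\ via One Error Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MECO algorithm of Jiang et al.\ fits an unnormalized model with two coupled
moving averages, one for the partition function and one for the gradient. Their
main theorem gives an $\OO(1/\epsilon)$ complexity under the
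Polyak-\L ojasiewicz (PL) condition. Its proof derives an error recursion for
each average, combines the two with tunable weights, and treats small and large
PL constants separately. We give a shorter proof. Once the two errors are placed
in one suitably scaled vector, the term that couples them is at most half of
that vector on every sample path, so the triangle inequality removes it. This
yields (1) one recursion for both estimators; (2) the full theorem, with explicit
constants and no case distinction; and (3) control of a bias caused by sample
reuse, which the original proof omits.
\end{abstract}

\section{Introduction}
This paper concerns maximum likelihood estimation for a density
$p(x;\theta)\propto p_0(x;\theta)$, $\theta\in\mathbb{R}^d$, whose normalizing
constant is unknown. Given data $x_1,\dots,x_n$ and a noise density $q$, the
negative log-likelihood has the compositional form
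\begin{equation}\label{eq:obj}
\LL(\theta)=h(\theta)+f(g(\theta)),
\end{equation}
where $f=\log$, $h(\theta)$ is the mean of $h(\theta;z)=-\log p_0(z;\theta)$ over
a random data point $z$, and $g(\theta)$ is the mean of
$g(\theta;\tz)=p_0(\tz;\theta)/q(\tz)$ over $\tz\sim q$.

\citet{jiang2023} minimize \eqref{eq:obj} with a single-loop method called MECO.
Their main result (Theorem~4 in their paper) says that, under the $\mu$-PL
condition, MECO reaches expected accuracy $\epsilon$ after
\begin{equation}\label{eq:target}
T=\OO\left(\max\left\{\frac{1}{\mu\sqrt{\epsilon}},\
\frac{\sigma^2}{\mu\epsilon},\ \frac{\sigma^2}{\mu^2\epsilon}\right\}\right)
\end{equation}
iterations, where $\sigma^2$ is the total sampling variance.

Most of the work in their proof comes from one coupling: the estimator of
$\nabla\LL$ is computed from the estimator of $g$, and inherits its error. They
therefore prove two mean-square recursions, bound the new error of one estimator
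by its old error inside the recursion of the other, and solve for the weights of
a three-term potential, once for $\mu\le1$ and once for $\mu\ge1$. This raises a
question: \textit{Can the two estimators be analyzed as one?} We show that they
can.
\begin{enumerate}
\item We remove the coupling by a triangle inequality, before squaring or taking
expectations. What remains is the usual calculation for one moving average
(Lemma~\ref{lem:track}).
\item We deduce \eqref{eq:target} for the same updates, assumptions and step-size
rule, for all $\mu$ at once (Theorem~\ref{thm:main}). The only optimization fact
we use without proof is the quadratic upper bound for a function with Lipschitz
gradient.
\item We account for the fact that MECO feeds the same sample to both estimators.
The original proof drops the resulting bias. Here it is bounded by one
application of Cauchy--Schwarz.
\end{enumerate}

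\section{Related Work}
We describe the closest analyses and the ideas that we take from them.

\subsection{Stochastic Compositional Optimization}
\citet{wang2017} track the inner function by a moving average. The NASA method
of \citet{ghadimi2020}, on which MECO is based, also averages the gradient and
runs on a single time scale. Its analysis estimates the two errors separately,
as do those of \citet{wang2022}, \citet{jiang2023} and, for multi-level problems,
\citet{jiang2026}. Our comparison with \citet{jiang2023} refers to the arXiv
text; we have not examined the proofs in its journal version.

Several ingredients below are standard. Adding a squared tracking error to the
objective gap is common to the single-time-scale analyses above. Keeping a
negative multiple of the squared step in the descent inequality, to pay for the
motion of the tracked quantity, appears in \citet{li2021} and \citet{guo2021}.
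The step-size rule and its telescoping are taken from \citet{jiang2023}, and
scalar recursions of this type go back to \citet{chung1954}.

\subsection{Stochastic Approximation with Coupled Sequences}
\citet{shen2022} and \citet{huang2024} study general coupled sequences, with one
error for each auxiliary sequence. Their fast rates assume strong monotonicity.
\citet{zeng2024} obtain an $\OO(1/T)$ rate under the PL condition for a different
averaged scheme, using three residuals besides the objective gap and assuming
that each sampled operator is Lipschitz.

Rescaling coordinates to make a map contractive is a classical device
\citep[see, e.g.,][]{bertsekas1989}, and \citet{khodadadian2026} stacks two
linear recursions that are assumed to contract in a common norm. We apply the
rescaling to the \emph{new} error of MECO, on each sample path.

\section{The Proposed Approach}
The updates we analyze are those of MECO, with equal weights $\beta_t$ in the two
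averages as in the original theorem:
\begin{align}
u_t&=(1-\beta_t)u_{t-1}+\beta_t\,g(\theta_t;\tz_t),\label{eq:u}\\
v_t&=(1-\beta_t)v_{t-1}
+\beta_t\big(\nabla h(\theta_t;z_t)+f'(u_t)\nabla g(\theta_t;\tz_t)\big).\label{eq:v}
\end{align}
The default initialization of $(u_1,v_1)$ is the case $\beta_1=1$.
Algorithm~\ref{alg:meco} lists the steps.

\begin{algorithm}[ht]
\caption{MECO \citep{jiang2023}}\label{alg:meco}
\begin{algorithmic}
\STATE \textbf{Input:} $T$, $\theta_1$, step sizes $\eta_t$, weights $\beta_t\in(0,1]$ with $\beta_1=1$
\FOR{$t=1$ \textbf{to} $T$}
\STATE Draw $(z_t,\tz_t)$ independently of the past
\STATE Compute $u_t$ by \eqref{eq:u}, then $v_t$ by \eqref{eq:v}
\STATE Set $\theta_{t+1}=\theta_t-\eta_tv_t$
\ENDFOR
\STATE Return $\theta_{T+1}$
\end{algorithmic}
\end{algorithm}

For a scale $\lambda>0$, we regard $(\lambda u_t,v_t)\in\mathbb{R}^{1+d}$ as one
estimator, with target and error
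\begin{equation}\label{eq:e}
W(\theta)=\big(\lambda g(\theta),\nabla\LL(\theta)\big),\qquad
e_t=(\lambda u_t,v_t)-W(\theta_t).
\end{equation}
The coupling enters \eqref{eq:v} through
$\big(f'(u_t)-f'(g(\theta_t))\big)\nabla g(\theta_t)$. For large enough
$\lambda$, this vector has norm at most $\frac12\Norm{e_t}$. It can then be moved
to the left side of the error equation, at the price of halving the rate at which
old errors are forgotten.

\lead{Difference from the original analysis:} We never estimate the error of
$u_t$ or of $v_t$ alone. There is thus no second recursion, no transfer of error
between recursions, and no system of weights to solve. The scale $\lambda$ is
read off one Lipschitz bound, and the potential does not depend on $\mu$.

\lead{Difference from NASA:} NASA evaluates the outer derivative at the previous
estimate, whereas \eqref{eq:v} uses $u_t$, which depends on $\tz_t$. Hence
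$f'(u_t)\big(\nabla g(\theta_t;\tz_t)-\nabla g(\theta_t)\big)$ need not have
conditional mean zero, although the proof of Lemma~2 in \citet{jiang2023} drops
its cross term. For example, let $f=\log$ and $d=1$, and let the sampling errors
of $g$ and $\nabla g$ equal the same uniform random sign. If $\bar u$ is the
conditional mean of $u_t$, the mean in question is
$-\beta_t/(\bar u^2-\beta_t^2)\neq0$. Our proof keeps this term.

\section{Theoretical Analysis}
We state the assumptions, the error recursion and the theorem. Complete proofs
are in Appendix~\ref{app}. All norms are Euclidean.

\subsection{The Joint Estimation Error}
The assumptions are those of \citet{jiang2023}, with the constants named.

\begin{ass}\label{asm:1}
There are $C,L>0$ such that $|f'|\le C$, $\Norm{\nabla g}\le C$, and $f'$,
$\nabla g$, $\nabla h$ are $L$-Lipschitz. Moreover, $\LL^*=\inf\LL>-\infty$.
\end{ass}

\begin{ass}\label{asm:2}
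For every $\theta$, the samples $g(\theta;\tz)$, $\nabla g(\theta;\tz)$ and
$\nabla h(\theta;z)$ have means $g(\theta)$, $\nabla g(\theta)$ and
$\nabla h(\theta)$, and mean squared errors at most $\sigma_g^2$, $\zeta_g^2$ and
$\zeta_h^2$, respectively.
\end{ass}

\lead{Remark:} The conditions on $f$ are imposed on an interval containing all
values $g(\theta;\tz)$. For $f=\log$ this is $[c_0,\infty)$ with $c_0>0$, as in
the original paper. We evaluate $f'$ only at averages of such values, which lie
in the same interval.

\smallskip
From now on, let $\sigma^2=\sigma_g^2+\zeta_g^2+\zeta_h^2$ and
\[
\lambda=2CL,\qquad K=(1+C+3C^2)L,\qquad
S^2=\lambda^2\sigma_g^2+2C^2\zeta_g^2+2\zeta_h^2 .
\]
The gradient $\nabla\LL=\nabla h+f'(g)\nabla g$ is $(1+C+C^2)L$-Lipschitz and
$\lambda g$ is $2C^2L$-Lipschitz. So $W$ and $\nabla\LL$ are both $K$-Lipschitz.
We write $\E_t$ for expectation conditional on the first $t$ iterations, which
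determine $\theta_{t+1}$.

\begin{lemma}\label{lem:track}
Under Assumptions~\ref{asm:1} and~\ref{asm:2}, we have $\E\Norm{e_1}^2\le4S^2$
and, for $t\ge1$ and $\beta=\beta_{t+1}$,
\[
\E_t\Norm{e_{t+1}}^2\le\Big(1-\frac\beta2\Big)\Norm{e_t}^2
+\frac{4K^2\eta_t^2}{\beta}\Norm{v_t}^2+4S^2\beta^2+16L^2\sigma_g^2\zeta_g^2\beta^3 .
\]
\end{lemma}

\lead{Remark:} The first three terms are those of an ordinary moving average with
a moving target. The last is the cost of sharing the sample.

\subsection{The Convergence of MECO}
\begin{definition}[see \citealp{karimi2016}]
For $\mu>0$, the $\mu$-PL condition is the inequality
$\Norm{\nabla\LL(\theta)}^2\ge2\mu(\LL(\theta)-\LL^*)$ for all $\theta$. A random
point $\theta$ is $\epsilon$-optimal if $\E[\LL(\theta)-\LL^*]\le\epsilon$.
\end{definition}

Our potential is $\Gamma_t=\E\big[\LL(\theta_t)-\LL^*+\Norm{e_t}^2/K\big]$, and
$\Delta=\LL(\theta_1)-\LL^*$ is the initial gap.

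\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:1} and~\ref{asm:2} and the $\mu$-PL condition hold. Fix
$c\ge27K$ and $0<\eta_0\le1/c$. For $t\ge1$, define $\eta_t>0$ and $\beta_{t+1}$ by
\[
1-\mu\eta_t=\eta_t^2/\eta_{t-1}^2,\qquad \beta_{t+1}=c\,\eta_t .
\]
With $a=4c^2S^2/K$ and $b=16c^3L^2\sigma_g^2\zeta_g^2/K$,
Algorithm~\ref{alg:meco} satisfies, for every $T\ge1$,
\begin{equation}\label{eq:rate}
\E[\LL(\theta_{T+1})-\LL^*]\le\Gamma_{T+1}\le
\frac{4}{\mu^2T^2}\left(\frac{\Gamma_1}{\eta_0^2}+\frac{3b}{\mu}+aT\right).
\end{equation}
In particular, for $0<\epsilon\le1$ its output is $\epsilon$-optimal after
\begin{equation}\label{eq:complexity}
T=\OO\left(\max\left\{\frac{\sqrt\Delta}{\mu\sqrt\epsilon},\
\frac{\sigma^2}{\mu^2\epsilon}\right\}\right)
\end{equation}
iterations (rounded up), where the hidden constant depends only on $C$, $L$, $c$
and $\eta_0$.
\end{theorem}

\lead{Remark:} Taking $c=27K$ and $\eta_0=1/c$ gives \eqref{eq:target}, which also
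treats $C$, $L$, $\eta_0$ and $\Delta$ as constants. The original theorem sets
$\beta_{t+1}=\OO(\max\{1,\mu\}\eta_t)$. Since $\mu\le K$ for every nonconstant
objective (Appendix~\ref{app:thm}), the choice $c=27K\max\{1,\mu\}$ gives the same
complexity, but neither this factor nor the middle term of \eqref{eq:target} is
needed. If $(u_1,v_1)$ is supplied as an input, with $u_1$ in the interval above,
then \eqref{eq:rate} is unchanged and \eqref{eq:complexity} holds with $\Gamma_1$
in place of $\Delta$.

\lead{Remark:} Like the original proof, we bound the last iterate. The pseudocode
of \citet{jiang2023} returns a uniformly random iterate, which suits their
non-convex result. That output has expected gap at least $\Delta/T$, so it cannot
satisfy \eqref{eq:target} when $\sigma=0$.

\section{Conclusion}
We proved the PL convergence theorem for MECO from one error recursion. After
rescaling one coordinate, a triangle inequality absorbs the coupling between the
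two estimators, and the argument proceeds as for momentum SGD. The same recursion
covers the bias from the shared sample, so the claimed complexity holds for the
updates as they were proposed.

\begin{thebibliography}{99}
\small

\bibitem[Bertsekas and Tsitsiklis(1989)]{bertsekas1989}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem[Chung(1954)]{chung1954}
K.~L. Chung. On a stochastic approximation method.
\emph{Annals of Mathematical Statistics}, 25(3):463--483, 1954.

\bibitem[Ghadimi et~al.(2020)]{ghadimi2020}
S.~Ghadimi, A.~Ruszczy\'nski, and M.~Wang.
A single timescale stochastic approximation method for nested stochastic optimization.
\emph{SIAM Journal on Optimization}, 30(1):960--979, 2020.

\bibitem[Guo et~al.(2021)]{guo2021}
Z.~Guo, Y.~Xu, W.~Yin, R.~Jin, and T.~Yang.
On stochastic moving-average estimators for non-convex optimization.
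arXiv:2104.14840, 2021.

\bibitem[Huang et~al.(2024)]{huang2024}
Y.~Huang, Z.~Wu, S.~Ma, and Q.~Ling.
Single-timescale multi-sequence stochastic approximation without fixed point
smoothness: Theories and applications. arXiv:2410.13743, 2024.

\bibitem[Jiang et~al.(2023)]{jiang2023}
W.~Jiang, J.~Qin, L.~Wu, C.~Chen, T.~Yang, and L.~Zhang.
Learning unnormalized statistical models via compositional optimization.
In \emph{ICML}, PMLR 202:15105--15124, 2023. arXiv:2306.07485.
Journal version: Optimizing unnormalized statistical models through compositional
optimization.

\bibitem[Jiang et~al.(2026)]{jiang2026}
W.~Jiang, R.~Yan, S.~Yang, Y.~Wan, L.~Zhang, and Z.~Li.
Optimal momentum methods for stochastic multilevel compositional optimization.
arXiv:2610.01572, 2026.

\bibitem[Karimi et~al.(2016)]{karimi2016}
H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the
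Polyak-\L ojasiewicz condition. In \emph{ECML PKDD}, 2016.

\bibitem[Khodadadian(2026)]{khodadadian2026}
S.~Khodadadian. Stochastic tracking of drifting affine fixed points.
arXiv:2610.25699, 2026.

\bibitem[Li et~al.(2021)]{li2021}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik.
PAGE: A simple and optimal probabilistic gradient estimator for nonconvex
optimization. In \emph{ICML}, 2021.

\bibitem[Shen and Chen(2022)]{shen2022}
H.~Shen and T.~Chen.
A single-timescale analysis for stochastic approximation with multiple coupled
sequences. arXiv:2206.10414, 2022.

\bibitem[Wang and Yang(2022)]{wang2022}
B.~Wang and T.~Yang.
Finite-sum coupled compositional stochastic optimization: Theory and applications.
In \emph{ICML}, 2022.

\bibitem[Wang et~al.(2017)]{wang2017}
M.~Wang, E.~X. Fang, and H.~Liu.
Stochastic compositional gradient descent: Algorithms for minimizing compositions
of expected-value functions. \emph{Mathematical Programming}, 161:419--449, 2017.

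\bibitem[Zeng and Doan(2024)]{zeng2024}
S.~Zeng and T.~T. Doan.
Fast two-time-scale stochastic gradient method with applications in reinforcement
learning. arXiv:2405.09660, 2024.

\end{thebibliography}

\appendix
\section{Analysis}\label{app}

\subsection{Proof of Lemma~\ref{lem:track}}
Let $\delta_g,\delta_{\nabla g},\delta_{\nabla h}$ be the three sampling errors at
iteration $t+1$; for instance,
$\delta_g=g(\theta_{t+1};\tz_{t+1})-g(\theta_{t+1})$. Subtracting
$W(\theta_{t+1})$ from the updates gives
\[
e_{t+1}=(1-\beta)D+\beta\xi
+\beta\Big(0,\ \big[f'(u_{t+1})-f'(g(\theta_{t+1}))\big]\nabla g(\theta_{t+1})\Big),
\]
where
\[
D=e_t+W(\theta_t)-W(\theta_{t+1}),\qquad
\xi=\big(\lambda\delta_g,\ \delta_{\nabla h}+f'(u_{t+1})\delta_{\nabla g}\big).
\]
Since $\lambda=2CL$, the last term of $e_{t+1}$ has norm at most
$\beta CL\,|u_{t+1}-g(\theta_{t+1})|\le\frac\beta2\Norm{e_{t+1}}$. So, with
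$\rho=1-\beta/2$,
\begin{equation}\label{eq:key}
\rho\Norm{e_{t+1}}\le\Norm{(1-\beta)D+\beta\xi}.
\end{equation}
Here $\Norm{D}\le\Norm{e_t}+K\eta_t\Norm{v_t}$, and $\E_t\Norm{\xi}^2\le S^2$
because $|f'|\le C$. The sampling errors are centered and
$u_{t+1}-\E_tu_{t+1}=\beta\delta_g$, so Cauchy--Schwarz gives
\[
\Norm{\E_t\xi}
=\Norm{\E_t\big[\big(f'(u_{t+1})-f'(\E_tu_{t+1})\big)\delta_{\nabla g}\big]}
\le L\beta\sigma_g\zeta_g .
\]
Square \eqref{eq:key}, and split the second moment on the right into squared mean
and variance. Using $1-\beta\le\rho^2$ and $\frac12\le\rho\le1$, we obtain
\begin{align*}
\E_t\Norm{e_{t+1}}^2
&\le\big(\rho\Norm{e_t}+K\eta_t\Norm{v_t}+2L\sigma_g\zeta_g\beta^2\big)^2+4S^2\beta^2\\
&\le\rho\Norm{e_t}^2+\frac4\beta K^2\eta_t^2\Norm{v_t}^2
+16L^2\sigma_g^2\zeta_g^2\beta^3+4S^2\beta^2 .
\end{align*}
The second line is convexity of the square with weights
$\rho,\frac\beta4,\frac\beta4$. At the first iteration $\beta=1$ and the term $D$
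is absent, so \eqref{eq:key} reads $\Norm{e_1}\le2\Norm{\xi}$. Hence
$\E\Norm{e_1}^2\le4S^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
The step-size rule has a unique positive solution $\eta_t$, with $\mu\eta_t<1$ and
$\eta_t<\eta_{t-1}\le1/c$. Thus $\beta_{t+1}\le1$. Smoothness and the PL condition
give
\[
0\le\LL\big(\theta-\nabla\LL(\theta)/K\big)-\LL^*\le(1-\mu/K)\big(\LL(\theta)-\LL^*\big),
\]
so $\mu\le K$ unless $\LL$ is constant. (For constant $\LL$, every point is
optimal and every $\mu$ is a PL constant; by convention we then take $\mu\le K$.)

\paragraph{One step.}
Write $G=\nabla\LL(\theta_t)$. Expanding the squares verifies that
\[
6\langle G,v_t\rangle=4\Norm{G}^2+\Norm{v_t}^2-5\Norm{v_t-G}^2+\Norm{2v_t-G}^2 .
\]
Insert this into
$\LL(\theta_{t+1})\le\LL(\theta_t)-\eta_t\langle G,v_t\rangle+\frac K2\eta_t^2\Norm{v_t}^2$
and drop the square $\Norm{2v_t-G}^2$. By the PL condition,
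$\Norm{v_t-G}\le\Norm{e_t}$ and $\eta_t\le1/c$,
\[
\LL(\theta_{t+1})-\LL^*\le\Big(1-\frac43\mu\eta_t\Big)\big(\LL(\theta_t)-\LL^*\big)
+\frac56\eta_t\Norm{e_t}^2-\Big(\frac16-\frac K{2c}\Big)\eta_t\Norm{v_t}^2 .
\]
Add $1/K$ times the recursion of Lemma~\ref{lem:track}, with $\beta=c\eta_t$.
Since $c\ge27K$ and $\mu\le K$, the coefficient of $\eta_t\Norm{v_t}^2$ is
$\frac{9K}{2c}-\frac16\le0$, and that of $\Norm{e_t}^2/K$ is
$1-(\frac c2-\frac{5K}6)\eta_t\le1-\frac43\mu\eta_t$. Taking expectations,
\begin{equation}\label{eq:step}
\Gamma_{t+1}\le\Big(1-\frac43\mu\eta_t\Big)\Gamma_t+a\eta_t^2+b\eta_t^3 .
\end{equation}

\paragraph{Telescoping.}
Put $R_t=\Gamma_t/\eta_{t-1}^2$ and $x=\mu\eta_t\in(0,1)$. We have
$1-\frac43x\le(1-\frac x3)(1-x)$ and $1-x=\eta_t^2/\eta_{t-1}^2$. Dividing
\eqref{eq:step} by $\eta_t^2$ therefore gives
\[
R_{t+1}\le\Big(1-\frac x3\Big)R_t+\frac x3\cdot\frac{3b}\mu+a
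\le\max\Big\{R_t,\frac{3b}\mu\Big\}+a,
\]
and so $R_{T+1}\le R_1+3b/\mu+aT$. Also,
$\eta_t/\eta_{t-1}=\sqrt{1-\mu\eta_t}\le1-\mu\eta_t/2$ means that
$1/\eta_t\ge1/\eta_{t-1}+\mu/2$. Hence $\eta_T\le2/(\mu T)$, and
$\Gamma_{T+1}=\eta_T^2R_{T+1}$ satisfies \eqref{eq:rate}.

\paragraph{Complexity.}
We have $a=\OO(\sigma^2)$, $b=\OO(\sigma^4)$ and, by Lemma~\ref{lem:track},
$\Gamma_1\le\Delta+\OO(\sigma^2)$. The right side of \eqref{eq:rate} is thus
\[
\OO\left(\frac{\Delta}{\mu^2T^2}+\frac{\sigma^2}{\mu^2T}
+\mu\Big(\frac{\sigma^2}{\mu^2T}\Big)^2\right).
\]
Since $\mu\le K$ and $\epsilon\le1$, this is at most $\epsilon$ once $T$ is a
sufficiently large constant multiple of the maximum in \eqref{eq:complexity}.
\qed

\end{document}
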